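# The Price of Hedging Memory Horizons When a Base Forecast Is Already Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

MELO (Wang, Goude and Yao, 2026) combines $M$ base forecasts and $K$ exponentially weighted least-squares corrections by regret matching on linearised squared losses. Its regret to the best base forecast is at most $O(\sqrt{(M+K)T})$. We determine how far this guarantee can be improved for that aggregation rule when one forecast is the conditional mean. We assume a fixed pool, bounded data, martingale noise of constant variance, and uniformly mixing second moments of the other experts' errors.

Exactly two rates occur. The regret is of order $\sqrt T$ if a convex combination of the other experts reproduces the correct one, and of order $T^{1/3}$ otherwise. If the errors have a nonsingular second-moment matrix, the regret divided by $T^{1/3}$ converges in law to an explicit function of the boundary local times of a reflected Brownian motion.

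We verify the assumptions for clipped MELO with i.i.d. data and any finite grid of forgetting factors below one. Around a constant level, the mean of the limit law is set, up to absolute constants, by the shortest memory and not by $K$. An example with constant biases shows that the order $\sqrt{MT}$ is attained.

## 1 Introduction

An adaptation layer is installed to protect a forecaster against a regime change, but it also runs during the long periods in which nothing changes. If the original forecast is correct in such a period, any weight placed on a correction adds error. The accumulated error is the price of the protection.

Wang, Goude and Yao (2026) bound this price for their method MELO. With outcomes and clipped predictions in $[-B,B]$, its loss exceeds that of the best base forecast by at most $CB^2\sqrt{(M+K)T}$ on every sequence. They give no lower bound. One might expect a bounded or logarithmic price on stationary data, because every wrong expert then falls behind at a linear rate.

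We show that the price is polynomial. The aggregation rule sees only linearised losses. Once the aggregate is correct, all experts have the same expected linearised loss, so a wrong expert stops falling behind. Its score moves like a random walk and keeps returning to the region where it receives weight. We compute the total cost of these returns.

**Contributions.** The following results hold for a fixed pool as $T\to\infty$, under the assumptions of Section 4.

- We prove a dichotomy between the rates $T^{1/3}$ and $T^{1/2}$, decided by the geometry of the experts' errors (Theorem 1).
- For a nonsingular error matrix we find the limit law, including its constant (Theorem 2). With noise variance $\sigma^2$ and one wrong expert whose errors have second moment $G$, it reads $\mathrm{Reg}_T^3/T\Rightarrow\frac{9\pi}{16}\sigma^4G\,\chi_1^2$.
- We apply both theorems to MELO's own pool on i.i.d. data (Theorem 3). We quantify the effect of the grid in a constant-level model (Corollary 4). We also show that the published overhead is tight up to a constant when $M\ge3$ and $K\le M$ (Corollary 5).

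## 2 Related Work

**Polynomial potentials.** The rule that Wang et al. display under the name MLpol is regret matching (Hart and Mas-Colell, 2000) applied to linearised losses. Its $O(\sqrt{NT})$ bound for $N$ experts comes from a quadratic potential (Cesa-Bianchi and Lugosi, 2006), which we also use. The original ML-Poly of Gaillard, Stoltz and van Erven (2014) additionally gives each expert its own learning rate. Our lower bounds concern the displayed rule, and Remark 1 shows that they separate it from the original.

**Aggregation on stochastic data.** Several rules have bounded regret when one expert has a fixed advantage in the losses given to the rule (Gaillard et al., 2014; Mourtada and Gaïffas, 2019). After linearisation that advantage vanishes in our setting. Fast rates for linearised losses come instead from second-order corrections, as in Wintenberger (2017). Frongillo et al. (2026) prove a $\sqrt T$ squared-loss lower bound for a different forecaster, and Anagnostides et al. (2025) study regret matching in potential games and constrained optimisation. We know of no earlier cube-root rate or limit law for regret matching in the present setting.

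**Discounted least squares.** Yuan and Lamperski (2020) and Jacobsen and Cutkosky (2024) give path-length bounds for discounted second-order methods. Li et al. (2026) determine the minimax dynamic regret for exp-concave losses up to logarithms. Those results bear on MELO's tracking term, whereas ours concern its aggregation term.

**Reflected diffusions.** We use the reflection problem of Tanaka (1979), adapt his stability inequality, and apply a boundary theorem of Reiman and Williams (1988). Approximating reflection by a strong restoring drift is classical. So is averaging by means of test functions (see Kushner, 1984). Here the strength of the restoring drift is itself determined by the regret that we want to compute.

## 3 Methodology

We recall the algorithm. At round $t$ the learner sees base forecasts $z_t\in\mathbb R^M$, predicts $\hat y_t$, and then observes $y_t$.

**Step 1. EWLS experts.** Let $\tilde z_t=(z_t^\top,1)^\top$ and $\delta>0$. For each of $K$ distinct factors $\gamma\in[1/2,1)$, an exponentially weighted least-squares (EWLS) expert predicts $\tilde z_t^\top w_t^{(\gamma)}$, where

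$$
w_t^{(\gamma)}=\arg\min_w\Big\{\sum_{s<t}\gamma^{t-1-s}(y_s-w^\top\tilde z_s)^2+\gamma^{t-1}\delta\|w\|^2\Big\}.
$$

Its memory is $h=1/(1-\gamma)$. Predictions are clipped to $[-B,B]$, as in the oracle inequality of Wang et al.

**Step 2. Aggregation.** Label the $N=M+K$ predictions $\tilde y_{t,0},\dots,\tilde y_{t,n}$, with $n=N-1$. The aggregate is $\hat y_t=\sum_jp_{t,j}\tilde y_{t,j}$, where

$$
p_{t,j}=\frac{[R_{t-1,j}]_+}{\sum_{i=0}^n[R_{t-1,i}]_+},\qquad
R_{t,j}=\sum_{s\le t}2(\hat y_s-y_s)(\hat y_s-\tilde y_{s,j}).\tag{1}
$$

The weights are uniform if the denominator is zero.

## 4 Theoretical guarantee

This section treats rule (1) over an arbitrary pool with $n\ge1$. All proofs are in Appendix A.

**Setup.** For a filtration $(\mathcal F_t)$, the predictions at round $t$ are $\mathcal F_{t-1}$-measurable and $y_t$ is $\mathcal F_t$-measurable. All lie in $[-B,B]$. Define

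$$
\varepsilon_t=y_t-\tilde y_{t,0},\qquad X_t=(\tilde y_{t,j}-\tilde y_{t,0})_{j=1}^n,\qquad
\mathrm{Reg}_T=\sum_{t\le T}\big[(\hat y_t-y_t)^2-\varepsilon_t^2\big].
$$

**Assumptions.** Expert $0$ is correct, and the errors of the others have stable second moments.

- **(Q1)** $\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\varepsilon_t^2\mid\mathcal F_{t-1}]=\sigma^2>0$.
- **(Q2)** There are a matrix $G$ with positive diagonal and constants $\varphi_m\to0$ such that, almost surely for all $t,m\ge1$, we have $X_t\in\operatorname{range}G$ and
$$\big\|\mathbb E[X_{t+m}X_{t+m}^\top\mid\mathcal F_{t-1}]-G\big\|\le\varphi_m.$$

The errors may depend on past noise, as EWLS errors do.

**Two rates.** Put

$$
\kappa=\min\{v^\top Gv:\ v\ge0,\ \|v\|_1=1\},\qquad W_t=\sum_{s\le t}\varepsilon_sX_s,\qquad W_T^*=\max_{0\le t\le T}\max_jW_{t,j}.
$$

Thus $\kappa=0$ exactly when a fixed convex combination of the wrong experts equals the correct one. We write $a_T\asymp b_T$ if the ratio has positive lower limit and finite upper limit.

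**Theorem 1 (Dichotomy).** *Assume (Q1) and (Q2).*

*(a) If $\kappa>0$, then $\mathrm{Reg}_T\asymp(W_T^*)^{2/3}$ almost surely. In particular, $\mathrm{Reg}_T/T^{1/3}$ is bounded away from zero and infinity in probability.*

*(b) If $\kappa=0$, let $\nu\ne0$ be the Euclidean projection of $\mathbf 1$ onto the cone $\mathcal K=\ker G\cap\mathbb R_+^n$. Almost surely,*

$$
\sigma\sqrt{\frac{\sum_{j:\nu_j>0}G_{jj}}{1+\|\nu\|^2}}
\le\liminf_T\frac{\mathrm{Reg}_T}{\sqrt T}
\le\limsup_T\frac{\mathrm{Reg}_T}{\sqrt T}
\le\sigma\sqrt{\frac{\operatorname{tr}G}{1+\|\nu\|^2}}.
$$

The exponent $1/3$ has an informal explanation. Let $\rho$ be the score of the correct expert, which is about twice the regret. To keep a wrong expert's score from growing like $\sqrt T$, the rule must give that expert a total weight of order $\sqrt T$. This weight arrives in portions of size $\rho^{-1/2}$, and each portion costs its square. Hence $\rho\approx\sqrt T\rho^{-1/2}$.

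**The limit law.** Suppose $G$ is nonsingular, and let $\beta$ be a Brownian motion with covariance $G$. There is a unique continuous, coordinatewise nondecreasing process $\ell$ with $\ell(0)=0$ such that

$$
Z=G\ell-\beta\ge0,\qquad\int Z_j\,d\ell_j=0\quad(1\le j\le n).\tag{2}
$$

Indeed, $G^{-1/2}Z$ is Brownian motion normally reflected in a convex cone (Tanaka, 1979).

**Theorem 2 (Cube-root law).** *Assume (Q1) and (Q2), with $G$ nonsingular. Then*

$$
\frac{\mathrm{Reg}_T}{T^{1/3}}\ \Rightarrow\ \xi=\Big(\frac{9\pi}{16}\,\sigma^4\Lambda^2\Big)^{1/3},\qquad\Lambda=\sum_{j=1}^nG_{jj}\,\ell_j(1).
$$

If $G$ is diagonal, $\Lambda$ has the law of $\sum_j\sqrt{G_{jj}}\,|\mathcal N_j|$, with independent standard normal variables $\mathcal N_j$.

**Remark 1 (The role of the learning rates).** For linear losses in $[0,1]$ with instantaneous regrets $r_{t,j}$, Gaillard et al. (2014) prove that ML-Poly satisfies

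$$
R_{T,j}\le\Big(N(1+\log(1+T))\big(1+\textstyle\sum_tr_{t,j}^2\big)\Big)^{1/2}.
$$

The squared-loss regret to expert $j$ equals $R_{T,j}-\sum_t(\hat y_t-\tilde y_{t,j})^2$, and $r_{t,j}^2\le16B^2(\hat y_t-\tilde y_{t,j})^2$. Rescaling the losses and maximising over the sum of squares gives regret $O(B^2N\log T)$. Omitting the individual learning rates therefore turns a logarithmic price into a polynomial one on every process satisfying (Q1) and (Q2).

## 5 The price for MELO

**Model.** Let $(z_t)$ be i.i.d. Let $(\varepsilon_t)$ be i.i.d., independent of $(z_t)$, with mean zero and variance $\sigma^2>0$. Set $y_t=z_{t,1}+\varepsilon_t$, so that the first base forecast is expert $0$. Assume that outcomes and base forecasts lie in $[-B,B]$, and that no other base forecast equals $z_{t,1}$ almost surely.

**Theorem 3 (MELO on stationary data).** *In this model, clipped MELO satisfies (Q1) and (Q2) for every $\delta>0$ and every nonempty finite grid in $[1/2,1)$. Moreover:*

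- *$\kappa=0$ if and only if $z_{t,1}$ is almost surely a fixed convex combination of the other base forecasts;*
- *$G$ is nonsingular if and only if the variables $z_{t,j}-z_{t,1}$, $2\le j\le M$, are linearly independent in $L^2$.*

In particular, wrapping a single correct forecast always costs order $T^{1/3}$ in this model.

**Dependence on the grid.** For a constant forecast, $G$ is explicit.

**Corollary 4 (The shortest memory sets the price).** *In the same model, let $M=1$ and let $z_t$ be constant. Then $G_{jk}=\sigma^2/(h_j+h_k-1)$. For every finite grid, the limit in Theorem 2 satisfies*

$$
0.4\,\sigma^2h_{\min}^{-1/3}\le\mathbb E\xi\le13\,\sigma^2h_{\min}^{-1/3}.
$$

*For $K=1$, we have $\mathrm{Reg}_T^3/T\Rightarrow\frac{9\pi\sigma^6}{16(2h-1)}\chi_1^2$.*

**Tightness of the published overhead.** A pool with constant biases attains the worst-case order.

**Corollary 5.** *In the same model, let $M\ge3$ and $a>0$. Let $z_{t,j}=z_{t,1}+a$ for $2\le j<M$, and $z_{t,M}=z_{t,1}-a$. For every finite grid, almost surely,*

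$$
\liminf_T\frac{\mathrm{Reg}_T}{\sqrt T}\ge a\sigma\sqrt{\frac{M-1}{5}}.
$$

Take $z_{t,1}=0$, $a=B$ and $\varepsilon_t=\pm B$. The lower bound becomes $B^2\sqrt{(M-1)T/5}$, which matches $CB^2\sqrt{(M+K)T}$ up to an absolute constant when $K\le M$.

## 6 Conclusion

On the i.i.d. data of Section 5, MELO's overhead improves from $\sqrt T$ to $T^{1/3}$ exactly when the correct forecast lies outside the convex hull of the other base forecasts. It improves no further, although restoring ML-Poly's learning rates makes it logarithmic.

The results are asymptotic for a fixed pool. We do not claim convergence uniformly over dense grids or nearly singular matrices $G$. The assumptions also exclude the endpoint $\gamma=1$, whose error tends to zero, and grids that grow with $T$.

## A Proofs

We first show that the regret diverges and controls the potential, which gives the square-root case. For $\kappa>0$ we then bound the first three moments of the weights, which gives the exponent $1/3$. The limit law follows from a reflection limit for the cumulative weights and a test function that converts weight into loss. Finally we check the assumptions for EWLS experts.

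### A.1 Setup and notation

Write $\rho_t=R_{t,0}$. From now on, the vectors $R_t$ and $p_t$ contain only coordinates $1,\dots,n$. Norms without a subscript are Euclidean, and $\Delta x_t=x_t-x_{t-1}$. Define

$$
b_t=p_t^\top X_t,\qquad E_t=1+\sum_{s\le t}b_s^2,\qquad Q_t=\sum_{s\le t}p_s,\qquad q_t=\|Q_t\|_1,
$$

$$
D_t=\|[R_t]_+\|,\qquad S_t=[\rho_t]_++\|[R_t]_+\|_1,\qquad\Phi_t=[\rho_t]_+^2+D_t^2.
$$

The variables $p_t,b_t,E_t$ are $\mathcal F_{t-1}$-measurable. Rule (1) gives

$$
\Delta\rho_t=2b_t^2-2b_t\varepsilon_t,\qquad
\Delta R_t=\Delta\rho_t\mathbf 1+2(\varepsilon_t-b_t)X_t,\qquad
\Delta\mathrm{Reg}_t=b_t^2-2b_t\varepsilon_t.\tag{3}
$$

These increments are bounded, and $R_t-\rho_t\mathbf 1\in\operatorname{range}G$.

The symbols $O$, $o$ and $\sim$ refer to almost sure behaviour as $t\to\infty$, and their implied constants may be random. We use two standard facts.

**(F1)** A square-integrable martingale with predictable variation $v_t$ is $O(1+v_t^\alpha)$ for every $\alpha>1/2$. This follows from martingale convergence and Kronecker's lemma.

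**(F2)** Suppose $E_t\to\infty$, $x_s\ge0$ and $\sum_{s\le t}x_s=O(E_t^\alpha)$ with $\alpha>0$. Then $\sum_{s\le t}E_s^\theta x_s=O(E_t^{\alpha+\theta})$ whenever $\alpha+\theta>0$. To see this, group the rounds by dyadic ranges of $E_s$.

The weights in (1) satisfy

$$
[\rho_{t-1}]_+\Delta\rho_t+[R_{t-1}]_+^\top\Delta R_t=0.\tag{4}
$$

Hence $\Delta\Phi_t=\sum_{j=0}^n\psi(R_{t-1,j},\Delta R_{t,j})$, where $\psi(x,r)=[x+r]_+^2-[x]_+^2-2[x]_+r$. Checking the signs of $x$ and $x+r$ gives

$$
([x+r]_+-[x]_+)^2\le\psi(x,r)\le r^2.\tag{5}
$$

In particular, $\Phi_t$ is nondecreasing and $\Phi_t=O(t)$.

### A.2 An averaging lemma

**Lemma A.1.** *Let $g_s$ be $\mathcal F_{s-1}$-measurable and bounded for each $s$, with $\sup_s|g_s|<\infty$ almost surely. Set $g_s=0$ for $s\le0$. Let $\zeta_t\to\infty$ be a random sequence with $\sum_{s\le t}|g_s|=O(\zeta_t)$ and $\sum_{s\le t}|\Delta g_s|=o(\zeta_t)$. Then, for all $i,j$,*

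$$
\sum_{s\le t}g_s(X_{s,i}X_{s,j}-G_{ij})=o(\zeta_t).
$$

*Proof.* Fix $m$. Replacing $g_s$ by $g_{s-m}$ changes the sum by $O(m\sum_{s\le t}|\Delta g_s|)=o(\zeta_t)$. By (Q2), the conditional mean of the new summand given $\mathcal F_{s-m-1}$ is at most $\varphi_m|g_{s-m}|$ in absolute value.

Along each residue class modulo $m$, the centred summands are martingale differences with predictable variation $O(\sum_{s\le t}g_s^2)=O(\zeta_t)$. Their sum is $o(\zeta_t)$ by (F1). Now let $m\to\infty$. ∎

Taking $g_s=1$ gives $t^{-1}\sum_{s\le t}X_sX_s^\top\to G$. Since $W$ has bounded increments, the martingale law of the iterated logarithm (Stout, 1970) and the functional central limit theorem (Hall and Heyde, 1980) give

$$
\limsup_t\frac{W_{t,1}}{\sqrt t}=\infty\quad\text{a.s.},\qquad\frac{W_{\lfloor T\cdot\rfloor}}{\sigma\sqrt T}\Rightarrow\beta.\tag{6}
$$

### A.3 The regret controls the potential

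Let $\Pi$ be the orthogonal projection onto $\operatorname{range}G$, and put $V_t=\sum_{s\le t}\|\Pi p_s\|^2$.

**Lemma A.2.** *Almost surely $E_t\to\infty$, and*

$$
\mathrm{Reg}_t\sim E_t,\qquad\rho_t\sim2E_t,\qquad\Phi_t=O(E_t^2),\qquad V_t=O(E_t).
$$

*Proof.* On the event that $E_t$ stays bounded, $\rho_t$ is bounded by (F1), and $\sum_{s\le t}|b_s|=o(\sqrt t)$. Then (3) gives $R_{t,1}=2W_{t,1}+o(\sqrt t)$. By (6), this contradicts $\Phi_t=O(t)$. So $E_t\to\infty$, and the two equivalences follow from (3) and (F1). In particular, uniform default weights are used only finitely often.

For large $t$, since $S_t\ge\sqrt{\Phi_t}$, inequality (5) gives

$$
\|\Delta p_{t+1}\|\le\frac2{S_t}\sum_{j=0}^n\big|\Delta[R_{t,j}]_+\big|=O\Big(\sqrt{\Delta\Phi_t/\Phi_t}\Big).\tag{7}
$$

Thus $\sum_{s\le t}\|\Delta p_s\|^2=O(\log\Phi_t)$.

Apply Lemma A.1 to the entries of $(\Pi p_s)(\Pi p_s)^\top$, with $\zeta_t=V_t+\log^2\Phi_t$. By Cauchy–Schwarz, their total variation is $O(\sqrt{V_t\log\Phi_t})=o(\zeta_t)$. Since $b_s=(\Pi p_s)^\top X_s$, we obtain $E_t=\sum_{s\le t}p_s^\top Gp_s+o(\zeta_t)$. Therefore

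$$
V_t=O(E_t+\log^2\Phi_t).\tag{8}
$$

Next, there is $c_0>0$ such that $\|\Pi[v]_+\|\ge c_0\|[v]_+\|$ for all $v\in\operatorname{range}G$. Otherwise some sequence $v^k\in\operatorname{range}G$ has $[v^k]_+\to x$, where $x$ is a nonnegative unit vector in $\ker G$. On the support of $x$, the coordinates of $v^k$ are eventually positive. This gives the contradiction $0=x^\top v^k\to1$.

Take $v=R_s-\rho_s\mathbf 1$. It follows that there are constants $A,c_1>0$ such that $D_s>A|\rho_s|$ implies $\|\Pi p_{s+1}\|\ge c_1$.

The sequence $D_s$ starts at zero and has bounded increments. So $D_s\ge D_t/2$ on at least $c_2D_t-1$ rounds $s<t$, for a constant $c_2>0$. If $D_t>2A\max_{s\le t}|\rho_s|$, each of these rounds contributes at least $c_1^2$ to $V_t$. Otherwise $D_t=O(E_t)$. In both cases $D_t=O(E_t+V_t)$.

With (8), this gives $\sqrt{\Phi_t}=O(E_t+\log^2\Phi_t)$. The remaining two claims follow. ∎

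### A.4 The square-root case

*Proof of Theorem 1(b).* The cone $\mathcal K$ contains a vector with positive coordinate sum, so $\nu\ne0$.

By Lemma A.2, $V_t=O(E_t)=O(\sqrt t)$. Hence there is a random set $\mathcal T$ of rounds, of density one, along which $\Pi p_{t+1}\to0$. The vectors $[R_t]_+/\rho_t$ are eventually bounded, and $S_t=O(\rho_t)$. So each of their limit points $x$ along $\mathcal T$ lies in $\mathcal K$.

For $v\in\mathcal K$ we have $v^\top R_t/\rho_t=v^\top\mathbf 1$. Therefore $v^\top x\ge v^\top\mathbf 1$. Equality holds for $v=x$, because coordinates in the support of $x$ are eventually positive along the subsequence. These two conditions characterise the projection of $\mathbf 1$ onto $\mathcal K$, so $x=\nu$. Consequently

$$
\Phi_t/E_t^2\to4(1+\|\nu\|^2)\quad\text{along }\mathcal T.
$$

For $j\ge1$, we have $\Delta R_{s,j}=2\varepsilon_sX_{s,j}+O(|b_s|)$, and $\sum_{s\le t}|b_s|=o(t)$. By (F1) and Lemma A.1, $\sum_{s\le t}(\Delta R_{s,j})^2\sim4\sigma^2G_{jj}t$. Also $\sum_{s\le t}(\Delta\rho_s)^2=o(t)$.

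If $\nu_j>0$, then $R_{t,j}\to\infty$ along $\mathcal T$. For this coordinate, (5) is thus an equality on a set of density one. Hence

$$
4\sigma^2\sum_{j:\nu_j>0}G_{jj}\le\liminf_t\frac{\Phi_t}t\le\limsup_t\frac{\Phi_t}t\le4\sigma^2\operatorname{tr}G.
$$

This proves the stated bounds for $E_t$ along $\mathcal T$. They extend to all $t$ because $E_t$ is monotone and $\mathcal T$ has density one. Finally, $\mathrm{Reg}_t\sim E_t$. ∎

### A.5 Moments of the weights

In Sections A.5–A.8 we assume $\kappa>0$. Since $p_s^\top Gp_s\ge\kappa\|p_s\|^2$, Lemma A.2 gives

$$
\sum_{s\le t}\|p_s\|^2=O(E_t).\tag{9}
$$

Let $I_s=\mathbb 1\{D_{s-1}+D_s>0\}$.

**Lemma A.3.** *We have*

$$
\sum_{s\le t}I_s=O(E_t^2),\qquad q_t=O(E_t^{3/2}),\qquad\sum_{s\le t}\|\Delta p_s\|=O(E_t).
$$

*Proof.* Fix $j$, and choose $m\ge2$ with $\varphi_{m-1}\le G_{jj}/2$. Given $\mathcal F_s$, the bounded variable $Y_s=W_{s+m,j}-W_{s,j}$ has mean zero and variance at least $\sigma^2G_{jj}/2$. Hence $\mathbb E[[Y_s]_+^2\mid\mathcal F_s]\ge c_3$ for a constant $c_3>0$.

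If $R_{s,j}>0$, then (3) gives

$$
2Y_s\le[R_{s+m,j}]_+-[R_{s,j}]_++C\sum_{k=s+1}^{s+m}|b_k|.
$$

By (5) and Cauchy–Schwarz,

$$
\mathbb 1\{R_{s,j}>0\}[Y_s]_+^2\le C'm\sum_{k=s+1}^{s+m}(\Delta\Phi_k+b_k^2).
$$

Sum over $s\le t$. The right side is $O(E_t^2)$. Let $H_t$ count the rounds $s\le t$ with $R_{s,j}>0$. By (F1), applied along residue classes modulo $m$, the left side is at least $c_3H_t-O(1+H_t^{2/3})$. Thus $H_t=O(E_t^2)$, and summing over $j$ gives the first claim.

For large $s$, $p_s=0$ unless $I_s=1$. The second claim therefore follows from (9) and Cauchy–Schwarz. For the third, (7) gives $\|\Delta p_{s+1}\|=O(I_s/E_s)$, and (F2) applies. ∎

**Lemma A.4.** *We have*

$$
D_t=O(E_t^{5/6}),\qquad S_t\sim2E_t,\qquad\sum_{s\le t}E_s^{1/2}\|p_s\|^3=O(E_t),\qquad q_t\asymp E_t^{3/2}.
$$

*Proof.* The gradient of $v\mapsto\|[v]_+\|^3$ is $3\|[v]_+\|[v]_+$. Between $R_{s-1}$ and $R_s$, it has Lipschitz constant $O(D_{s-1}+1)$.

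Put $\omega_s=D_{s-1}[\rho_{s-1}]_+$ and $J_t=\sum_{s\le t}\omega_sb_s^2$. Taylor's formula, (3) and (4) give

$$
D_t^3+6J_t\le6\sum_{s\le t}\omega_sb_s\varepsilon_s+C\sum_{s\le t}(D_{s-1}+1)I_s.
$$

Since $D_{s-1}=S_{s-1}\|p_s\|=O(E_s\|p_s\|)$, the last sum is $O(E_t^{5/2})$ by Lemma A.3. The martingale has predictable variation $O(E_t^2J_t)$. By (F1) with $\alpha=5/9$ and Young's inequality, it is

$$
O(1+E_t^{10/9}J_t^{5/9})\le\tfrac12J_t+O(E_t^{5/2}).
$$

Thus $D_t^3+J_t=O(E_t^{5/2})$. This proves the first two claims and shows that $\|p_t\|=O(E_t^{-1/6})$.

Eventually $\omega_s\ge E_s^2\|p_s\|$. So (F2) gives $\sum_{s\le t}E_s^{1/2}\|p_s\|b_s^2=O(E_t)$.

Apply Lemma A.1 to the entries of $E_s^{1/2}\|p_s\|p_sp_s^\top$, with $\zeta_t=E_t+\sum_{s\le t}E_s^{1/2}\|p_s\|^3$. These entries are almost surely bounded. Their increments are $O(E_s^{-1/2}(\|p_s\|^2+\|p_{s-1}\|^2))$, which sum to $O(E_t^{1/2})$ by (9) and (F2). Therefore

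$$
\kappa\sum_{s\le t}E_s^{1/2}\|p_s\|^3\le O(E_t)+o(\zeta_t),
$$

which proves the third claim.

Finally, $E_t$ has bounded increments, so

$$
\tfrac23E_t^{3/2}\sim\sum_{s\le t}E_s^{1/2}b_s^2\le Cq_t^{1/2}\Big(\sum_{s\le t}E_s\|p_s\|^3\Big)^{1/2}=O(q_t^{1/2}E_t^{3/4}).
$$

Hence $E_t^{3/2}=O(q_t)$. Lemma A.3 gives the reverse bound. ∎

### A.6 The cube-root rate

*Proof of Theorem 1(a).* By Lemmas A.3 and A.4, we may apply Lemma A.1 with $g_s=p_{s,j}$ and $\zeta_t=q_t$. This gives

$$
\sum_{s\le t}p_{s,j}X_{s,i}X_{s,j}=G_{ij}Q_{t,j}+o(q_t).\tag{10}
$$

Since $\rho_t=o(q_t)$, equation (3) yields

$$
\tfrac12R_t=W_t-GQ_t+o(q_t),\qquad D_t=o(q_t).\tag{11}
$$

Because $q_t$ increases to infinity, the maxima of these errors over rounds up to $t$ are also $o(q_t)$. It follows that $W_t^*=O(q_t)$.

Conversely, $p_s^\top R_{s-1}\ge0$ for all large $s$. By (9) and (11),

$$
\kappa q_t^2\le Q_t^\top GQ_t=\sum_{s\le t}\big(2p_s^\top GQ_{s-1}+p_s^\top Gp_s\big)\le2q_tW_t^*+o(q_t^2).
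$$

So $W_t^*\asymp q_t\asymp E_t^{3/2}$, which proves the almost sure statement. By (6), $W_T^*/\sqrt T$ converges in law to an almost surely positive, finite variable. This proves the statement in probability. ∎

### A.7 The reflection limit

The following quantity measures the interaction between wrong experts:

$$
U_t=\sum_{s\le t}E_s^{1/2}\sum_{i\ne j}p_{s,i}p_{s,j}.
$$

We use the theorem of Reiman and Williams (1988). For a semimartingale reflecting Brownian motion in an orthant with nonsingular covariance, the pushing processes almost surely put no mass on times at which two or more coordinates vanish. For (2), this says

$$
\int_0^1\mathbb 1\{Z_j=0\}\,d\ell_i=0\qquad(i\ne j).\tag{12}
$$

**Lemma A.5.** *If $G$ is nonsingular, then $Q_T/(\sigma\sqrt T)\Rightarrow\ell(1)$ and $U_T=o_P(\sqrt T)$.*

*Proof.* Let $(Z,\ell)$ and $(Z',\ell')$ solve (2) for continuous inputs $x$ and $x'$ in place of $\beta$. For $\tau\le1$,

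$$
\|G^{1/2}(\ell-\ell')(\tau)\|^2=2\int_0^\tau(Z-Z'+x-x')^\top d(\ell-\ell')
\le2\|x-x'\|_\infty\big(\|\ell(1)\|_1+\|\ell'(1)\|_1\big).\tag{13}
$$

Taking $x'=0$ gives $\kappa\|\ell(1)\|_1\le2\|x\|_\infty$. Thus the solution depends continuously on the input in the uniform norm.

Let $x^T,l^T,z^T$ be the linear interpolations on $[0,1]$ of $W_t$, $Q_t$ and $-R_t/2$, each divided by $\sigma\sqrt T$. Section A.6 gives $q_T=O_P(\sqrt T)$. By (11), uniformly on $[0,1]$,

$$
z^T=Gl^T-x^T+o_P(1),\qquad z^T\ge-o_P(1).
$$

Moreover, $z_j^T\le o_P(1)$ wherever $l_j^T$ increases. This is because $p_{s,j}>0$ implies $R_{s-1,j}>0$, apart from finitely many rounds.

Let $(Z^T,\ell^T)$ be the exact solution for the input $x^T$. The computation in (13), with these three properties, gives

$$
\sup_{\tau\le1}\|G^{1/2}(l^T-\ell^T)(\tau)\|^2\le o_P(1)\big(\|l^T(1)\|_1+\|\ell^T(1)\|_1\big)=o_P(1).
$$

By (6) and continuity, $(z^T,l^T)\Rightarrow(Z,\ell)$ in the uniform norm. This proves the first claim.

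Fix $i\ne j$, and put $O_T^{ij}=\sum_{s\le T}p_{s,i}\mathbb 1\{R_{s-1,j}>0\}$. For $\eta>0$, let $\phi_\eta(x)=\min\{1,[2-x/\eta]_+\}$. For large $T$,

$$
\frac{O_T^{ij}}{\sigma\sqrt T}\le\int_0^1\phi_\eta(z_j^T)\,dl_i^T\ \Rightarrow\ \int_0^1\phi_\eta(Z_j)\,d\ell_i.
$$

The convergence holds because the integral is continuous under uniform convergence when the integrators are monotone. By (12), the limit tends to zero almost surely as $\eta\downarrow0$. So $O_T^{ij}=o_P(\sqrt T)$.

Cauchy–Schwarz and Lemma A.4 now give

$$
U_T\le O(1)+\sum_{i\ne j}(O_T^{ij})^{1/2}\Big(\sum_{s\le T}E_s\|p_s\|^3\Big)^{1/2}=o_P(\sqrt T).\qquad∎
$$

### A.8 Converting weight into loss

**Lemma A.6.** *Almost surely,*

$$
E_t^{3/2}=\frac{3\sqrt\pi}4\,\sigma\sum_jG_{jj}Q_{t,j}+o(E_t^{3/2})+O(U_t).
$$

*Proof.* **The test function.** Let $\mu(u)=e^{u^2/2}\int_u^\infty e^{-x^2/2}dx$ and $c=\mu(0)=\sqrt{\pi/2}$. Define $f=0$ on $(-\infty,0]$, and $f'(u)=c-u-\mu(u)$ for $u\ge0$.

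Since $\mu'=u\mu-1$, we have $f''(u)=-u\mu(u)$ for $u\ge0$. The standard bounds $u/(1+u^2)\le\mu(u)\le\min\{c,1/u\}$ show that $f$ is $C^2$ on $\mathbb R$, that $f''$ is Lipschitz, and that

$$
|f''(u)|\le c[u]_+,\qquad|f'(u)|\le[u]_+,\qquad|f(u)|\le[u]_+^2.
$$

Direct substitution gives

$$
f''(u)-[u]_+f'(u)=[u]_+^2-c[u]_+.\tag{14}
$$

**Telescoping.** Fix $j$. Put

$$
F(x,\lambda)=\lambda f(x/\lambda),\qquad\lambda_s=\sigma\sqrt{2E_s},\qquad u_s=[R_{s-1,j}]_+/\lambda_s,\qquad r_s=\Delta R_{s,j}.
$$

By Lemma A.4, $S_{s-1}\sim\lambda_s^2/\sigma^2$, so

$$
p_{s,j}=(1+o(1))\,\sigma^2u_s/\lambda_s.\tag{15}
$$

We expand $F(R_{t,j},\lambda_t)$ as a sum of increments, changing first $\lambda$ and then $x$ at each round. Three contributions are negligible.

- The terminal value is $O(D_t^2/\lambda_t)=O(E_t^{7/6})$.
- Since $|\partial_\lambda F|\le2[x]_+^2/\lambda^2$, the change in $\lambda$ at round $s$ contributes $O(D_{s-1}^2E_s^{-3/2}b_s^2)=O(E_s^{1/6}b_s^2)$. These terms sum to $O(E_t^{7/6})$.
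- The second-order Taylor expansion in $x$ has remainder $O(I_s/E_s)$. These terms sum to $O(E_t)$ by Lemma A.3 and (F2).

Therefore

$$
\sum_{s\le t}\Big(f'(u_s)r_s+\frac{f''(u_s)}{2\lambda_s}r_s^2\Big)=O(E_t^{7/6}).
$$

The martingale part of this sum has predictable variation $O(\sum_{s\le t}u_s^2)=O(E_t^2)$, by (9) and (15). By (F1), the same estimate holds with $r_s$ and $r_s^2$ replaced by their conditional means.

**The drift.** By (3), these means are

$$
\mathbb E[r_s\mid\mathcal F_{s-1}]=-2X_{s,j}^2p_{s,j}-2X_{s,j}\sum_{i\ne j}X_{s,i}p_{s,i}+2b_s^2,
$$

$$
\mathbb E[r_s^2\mid\mathcal F_{s-1}]=4\sigma^2X_{s,j}^2+O(\|p_s\|).
$$

The terms with $i\ne j$ contribute $O(1+U_t)$. The term $2b_s^2$ contributes $O(1+\sum_{s\le t}E_s^{1/2}\|p_s\|^3)=O(E_t)$. The error in the second moment contributes $O(1+\sum_{s\le t}\|p_s\|^2)=O(E_t)$.

Both $\sum_{s\le t}E_s^{1/2}\|p_s\|^2$ and $q_t$ are $O(E_t^{3/2})$. So each use of (15) in the remaining terms costs $o(E_t^{3/2})$. With (14), we obtain

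$$
\sum_{s\le t}\frac{\sigma^2X_{s,j}^2}{\lambda_s}(u_s^2-cu_s)=o(E_t^{3/2})+O(U_t).
$$

Using (15) again, and then (10), gives

$$
\sum_{s\le t}\lambda_sX_{s,j}^2p_{s,j}^2=c\sigma^2G_{jj}Q_{t,j}+o(E_t^{3/2})+O(U_t).
$$

Sum over $j$. Up to $O(U_t)$, the left side becomes $\sum_{s\le t}\lambda_sb_s^2\sim\frac{2\sqrt2}3\sigma E_t^{3/2}$. Since $3c/(2\sqrt2)=3\sqrt\pi/4$, the lemma follows. ∎

*Proof of Theorem 2.* A nonsingular $G$ has $\kappa>0$, so $E_T^{3/2}=O_P(\sqrt T)$. Lemmas A.5 and A.6 give

$$
E_T^{3/2}/\sqrt T\Rightarrow\tfrac{3\sqrt\pi}4\sigma^2\Lambda.
$$

Raise this to the power $2/3$ and use $\mathrm{Reg}_T\sim E_T$. ∎

### A.9 The Base+EWLS pool

*Proof of Theorem 3.* Let $\mathcal F_t$ be generated by $z_1,\dots,z_{t+1}$ and $\varepsilon_1,\dots,\varepsilon_t$. Then (Q1) holds. Let $\mathcal V$ be the linear span of the support of $\tilde z_t$. All EWLS coefficients lie in $\mathcal V$, and we regard Gram matrices as operators on $\mathcal V$.

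**Mixing.** Extend the data to an i.i.d. sequence indexed by $\mathbb Z$. For each $\gamma$, the matrix $\sum_{k\ge0}\gamma^k\tilde z_{t-1-k}\tilde z_{t-1-k}^\top$ is almost surely invertible. Let $X_t^\infty$ be the error vector obtained when each EWLS expert uses the infinite past without a ridge, followed by clipping. Set $G=\mathbb E[X_t^\infty(X_t^\infty)^\top]$.

Define $X^{(m)}_{t+m}$ in the same way, but fit only on rounds $t+1,\dots,t+m-1$, using a pseudo-inverse if necessary. This vector is independent of $\mathcal F_{t-1}$.

Consider the event that, for every $\gamma$ in the grid, the truncated Gram matrix has least eigenvalue at least $\gamma^{m/4}$. This event is also independent of $\mathcal F_{t-1}$. Its probability tends to one, because each least eigenvalue converges in law to a positive variable.

The omitted data and the ridge change both sides of the normal equations by at most $C\gamma^m$, and they only increase the Gram matrix. On the event above, both $X_{t+m}$ and $X_{t+m}^\infty$ are therefore within $C'\gamma_{\max}^{m/2}$ of $X_{t+m}^{(m)}$. Here $C$ and $C'$ are deterministic. All three vectors are bounded, so the mixing inequality in (Q2) follows.

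**The kernel.** Let $v\in\ker G$, so that $v^\top X_t^\infty=0$ almost surely. As a function of the data sequence, $v^\top X_t^\infty$ is continuous in the product topology wherever the past features span $\mathcal V$. It therefore vanishes at every such sequence in the support.

Fix $z^*$ in the support of $z_t$, and fix arbitrary values $e_0,e_1,\dots$ in the support of the noise, with $e_k$ assigned to round $t-1-k$. Set the current base-forecast vector and the $m$ preceding ones equal to $z^*$. Let the earlier features span $\mathcal V$.

Let $\bar y_m$ be the weighted mean of the last $m$ outcomes. Compare the least-squares solution with the coefficient $\bar y_m\tilde z^*/\|\tilde z^*\|^2$. The latter minimises the loss on those $m$ rounds and has weighted loss $O(\gamma^m)$ on the others. So the fitted value at $z^*$ is $\bar y_m+O(\gamma^{m/2})$. It converges to

$$
z_1^*+(1-\gamma)\sum_{k\ge0}\gamma^ke_k.
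$$

This limit lies in $[-B,B]$ and is unaffected by clipping.

Write $v_\gamma$ for the EWLS coordinates of $v$. We conclude that $\sum_\gamma v_\gamma(1-\gamma)\sum_k\gamma^ke_k$ does not depend on $(e_k)$. The support of the noise has at least two points. Changing a single $e_k$ therefore gives $\sum_\gamma v_\gamma(1-\gamma)\gamma^k=0$ for every $k\ge0$. Since Vandermonde matrices with distinct nodes are invertible, all $v_\gamma$ vanish.

Thus $\ker G$ consists exactly of the almost sure linear relations among the base errors $z_{t,j}-z_{t,1}$. It follows that $X_t\in\operatorname{range}G$ and that $G$ has positive diagonal. Both characterisations in the theorem follow as well. ∎

### A.10 The two corollaries

*Proof of Corollary 4.* The stationary error of the expert with factor $\gamma$ is $(1-\gamma)\sum_{k\ge0}\gamma^k\varepsilon_{t-1-k}$. Hence

$$
G_{jk}=\sigma^2\frac{(1-\gamma_j)(1-\gamma_k)}{1-\gamma_j\gamma_k}=\frac{\sigma^2}{h_j+h_k-1}.
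$$

This matrix is nonsingular by Theorem 3. For $K=1$, we have $\Lambda=\sup_{[0,1]}\beta$, which has the law of $\sqrt G\,|\mathcal N|$. This gives the last claim.

**Lower bound.** Label the grid so that $h_1=h_{\min}$. Since $G_{1j}\le2G_{jj}$, condition (2) gives

$$
2\Lambda\ge(G\ell(1))_1\ge\sup_{[0,1]}\beta_1.
$$

Now use $G_{11}\ge\sigma^2/(2h_1)$, $\mathbb E|\mathcal N|^{2/3}>0.8$ and $9\pi/16>1$.

**Upper bound.** Consider a band $\mathcal J=\{j:H\le h_j<2H\}$. Within it, $G_{ij}\ge G_{jj}/2$. If $\sum_{j\in\mathcal J}\ell_j(1)>0$, let $\tau$ be the last point of increase of this sum in $[0,1]$. Some $i\in\mathcal J$ has $Z_i(\tau)=0$. All entries of $G$ are positive, so

$$
\sum_{j\in\mathcal J}G_{jj}\ell_j(1)\le2(G\ell(\tau))_i=2\beta_i(\tau).
$$

Realise $\beta_i(\tau)$ as $\beta(\tau,h_i)$, where

$$
\beta(\tau,h)=\frac\sigma h\sum_{k\ge0}(1-1/h)^k\,\mathsf B_k(\tau)
$$

and the $\mathsf B_k$ are independent standard Brownian motions. Differentiating the covariance shows that $\partial_h\beta(\cdot,h)$ is a Brownian motion with variance $2\sigma^2/(2h-1)^3$.

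For $h\in[H,2H]$, we have $|\beta(\tau,h)|\le|\beta(\tau,H)|+\int_H^{2H}|\partial_h\beta(\tau,x)|\,dx$. Doob's inequality gives

$$
\mathbb E\sup_{\tau\le1,\ H\le h\le2H}|\beta(\tau,h)|\le2(1+\sqrt2)\,\sigma H^{-1/2}\le5\sigma H^{-1/2}.
$$

Summing over $H=2^kh_1$, $k\ge0$, yields $\mathbb E\Lambda\le35\sigma h_1^{-1/2}$. By Jensen's inequality,

$$
\mathbb E\xi\le(9\pi/16)^{1/3}35^{2/3}\sigma^2h_1^{-1/3}\le13\,\sigma^2h_1^{-1/3}.\qquad∎
$$

*Proof of Corollary 5.* By the description of $\ker G$ in Section A.9, the cone $\mathcal K$ consists of the nonnegative vectors that vanish on the EWLS coordinates and put equal total mass on the biases $+a$ and $-a$.

By symmetry, $\nu$ is the projection of $\mathbf 1$ onto the ray through $(1,\dots,1,M-2)$ in the base coordinates. So

$$
\nu=\frac2{M-1}(1,\dots,1,M-2),\qquad\|\nu\|^2=\frac{4(M-2)}{M-1}<4.
$$

Its support has $M-1$ coordinates, each with $G_{jj}=a^2$. Theorem 1(b) completes the proof. ∎
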